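# A Short Proof of the Regret Bounds for Learning Team Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kjellqvist and Gattami studied a team that learns an unknown linear quadratic decision problem by gradient descent. Their main result bounds the expected regret by $O(\log T)$ under gradient feedback and by $O(d\sqrt T)$ under bandit feedback. We give one short proof of both bounds, against the best policy in hindsight and with the original constants or smaller ones. The proof rests on the fact that the loss is linear in the outer product of the random inputs. The printed algorithms need two corrections: the rescaling step is replaced by a projection, and one exponent in the exploration parameter changes sign. We show by example that neither printed form satisfies the stated bound.

## I. Introduction

In the team problems of Marschak [1] and Radner [2], several agents share one cost but act on different observations. For Gaussian data and a strictly convex quadratic cost, Radner proved that the optimal decisions are linear. Ho and Chu [3] reduced a class of dynamic control problems to this static case. Kjellqvist and Gattami [4] dropped the assumption that the agents know the model, and gave regret bounds for learning the linear decisions by repeated play [4, Theorems V.2 and V.4].

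Their proof, the only one we know of, passes through three propositions, a general theorem on gradient descent, and three lemmas that are stated without proof. It also treats the best policy in hindsight as deterministic, although that policy depends on all the samples. The contributions of this note are:

- We obtain the gradient bound, the strong convexity and the cost of exploration from one expansion of the loss. A sign symmetry in that expansion replaces the table of Rademacher moments in [4].
- We show that the gradient bound, applied to the error in the sample covariance, also accounts for hindsight. No concentration inequality or covering argument is needed.
- We deduce both theorems from one regret inequality, for every horizon and without increasing any constant.

### A. Outline

Section II fixes notation and credits the ideas we borrow. Section III states the problem. The whole proof is in Sections IV and V, and it uses no result from [4]. Section VI and the Appendix serve only to justify our departures from the printed text of [4].

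## II. Preliminaries

### A. Notation

We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\sigma_{\min}$ for the smallest singular value. Expectation conditional on everything before round $t$ is written $\mathbb E_t$.

### B. Online Convex Optimization

Online gradient descent is due to Zinkevich [5]. The telescoping sum for step sizes $1/(\lambda t)$ is due to Hazan, Agarwal and Kale [6], and our proof shares it with [4]. Garber [7] obtained logarithmic regret for losses that are curved only in expectation, against a fixed comparator.

We borrow two further ideas. Rakhlin, Shamir and Sridharan [8] control the initial iterate using only the gradient bound and strong convexity. Weighing a Lipschitz perturbation against quadratic growth is standard in perturbation analysis [9, Chapter 4].

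### C. Bandit Optimization

Flaxman, Kalai and McMahan [10] used one-point gradient estimates in online optimization. The estimate in [4] is a block version of that of Shamir [11], who perturbs by random signs and shows that the result is unbiased for quadratic costs.

## III. Problem Formulation

There are $N$ agents. Agent $i$ receives $p_i$ measurements and chooses $m_i$ decision variables. A team policy is therefore an element of the space $\mathcal K$ of block-diagonal matrices with blocks of size $m_i\times p_i$. All gradients are taken within $\mathcal K$.

In round $t$, nature draws $x_t\sim\mathcal N(0,V_{xx})$ and $v_t\sim\mathcal N(0,V_{vv})$, independently of each other and of the past. The measurements, the loss and the expected loss are

$$
y_t=Cx_t+v_t,\qquad l_t(K)=\|Hx_t+DKy_t\|_2^2,\qquad J(K)=\mathbb E[l_t(K)].
$$

The assumptions are those of [4].

**Assumption III.1.** $\mathbb E\|x_t\|_2^4\le\kappa_x$ and $\mathbb E\|v_t\|_2^4\le\kappa_v$.

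**Assumption III.2.** The agents know a number $\lambda$ with

$$
0<\lambda\le 2\sigma_{\min}(D^\top D)\big(\sigma_{\min}(CV_{xx}C^\top)+\sigma_{\min}(V_{vv})\big).
$$

**Assumption III.3.** The agents are given a bound $b_K$, and search over $\mathcal B=\{K\in\mathcal K:\|K\|_2\le b_K\}$.

Both feedback models fit the following scheme.

> **Algorithm 1.** Fix $K_1\in\mathcal B$. For $t=1,2,\dots$:
>
> 1. Draw a zero-mean perturbation $U_t\in\mathcal K$ with $\|U_t\|_2\le\epsilon_t$, independently of $(x_t,v_t)$ and the past.
> 2. Play $\tilde K_t=K_t+U_t$ and form a gradient estimate $G_t\in\mathcal K$.
> 3. Set $K_{t+1}=\Pi\big(K_t-G_t/(\lambda t)\big)$.

Here $\Pi$ is the Frobenius projection onto $\mathcal B$. Each agent computes it locally, by clipping the singular values of her block at $b_K$. The analysis in [4] also uses this projection, but the pseudocode there divides an oversized block by $b_K$ instead; see Example VI.1.

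Let $K^\star$ minimize the realized loss $\sum_{t=1}^T l_t$ over $\mathcal B$. The regret is

$$
R(T)=\sum_{t=1}^T\big(l_t(\tilde K_t)-l_t(K^\star)\big).
$$

With the abbreviations

$$
\beta=\|D\|_2(\|C\|_2+1),\qquad a=\|H\|_2+b_K\beta,\qquad L=2a\beta,
$$

$$
\kappa=\kappa_x+2\operatorname{Tr}V_{xx}\operatorname{Tr}V_{vv}+\kappa_v,\qquad d=\Big(\sum_{i=1}^N m_i^2p_i^2\Big)^{1/2},
$$

the constants of [4] are

$$
b_G^2=L^2\kappa,\qquad M_1=\|D\|_2^2\big(\|C\|_2^2\operatorname{Tr}V_{xx}+\operatorname{Tr}V_{vv}\big),\qquad M_2=(a+\beta)^4\kappa .
$$

## IV. Properties of the Team Loss

Stack $x_t$ and $v_t$ into one vector $w_t$, with covariance $V$. Then $\mathbb E\|w_t\|_2^4\le\kappa$. For a symmetric matrix $W$, define

$$
A_K=[H\;\;0]+DK[C\;\;I],\qquad f_W(K)=\operatorname{Tr}(A_KWA_K^\top).
$$

The function $f_W$ is linear in $W$. It equals $l_t$ for $W=w_tw_t^\top$ and $J$ for $W=V$. Also $\|A_K\|_2\le\|H\|_2+\beta\|K\|_2$, which is at most $a$ on $\mathcal B$.

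**Proposition IV.1.** *For $K\in\mathcal B$ and every symmetric $W$,*

$$
\|\nabla f_W(K)\|_F\le L\|W\|_F. \tag{1}
$$

*For $K,U\in\mathcal K$ and $Q(U)=\mathbb E\|DUy_t\|_2^2$,*

$$
J(K+U)=J(K)+\langle\nabla J(K),U\rangle+Q(U),\qquad \tfrac\lambda2\|U\|_F^2\le Q(U)\le M_1\|U\|_2^2. \tag{2}
$$

*Proof.* With $X=DU[C\;\;I]$,

$$
f_W(K+U)=f_W(K)+2\langle A_KW,X\rangle+\operatorname{Tr}(XWX^\top).
$$

For $K\in\mathcal B$, Cauchy–Schwarz bounds the linear term by $2a\|W\|_F\cdot\beta\|U\|_F$, which gives (1). For $W=V$ the last term is $Q(U)$. It lies between $\sigma_{\min}(D^\top D)\sigma_{\min}(V_{yy})\|U\|_F^2$ and $\|D\|_2^2\|U\|_2^2\operatorname{Tr}V_{yy}$, where $V_{yy}=CV_{xx}C^\top+V_{vv}$ is the covariance of $y_t$. This gives (2). ∎

Let $K^\circ$ minimize $J$ over $\mathcal B$; unlike $K^\star$, it is deterministic. Put

$$
B=\frac{b_G^2}{2\lambda},\qquad \gamma=\frac{\|V\|_F^2}{\kappa}.
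$$

Then $\gamma\le\frac13$, because the coordinates $\omega_j$ of $w_t$ in an orthonormal eigenbasis of $V$ are Gaussian, so that $\kappa\ge\sum_j\mathbb E\,\omega_j^4=3\|V\|_F^2$.

Two choices of $W$ in (1) now bound the cost of a poor policy and the value of hindsight.

**Proposition IV.2.** *For every $K\in\mathcal B$,*

$$
\tfrac\lambda2\|K-K^\circ\|_F^2\le J(K)-J(K^\circ)\le\gamma B. \tag{3}
$$

*Moreover,*

$$
\mathbb E\sum_{t=1}^T\big(l_t(K^\circ)-l_t(K^\star)\big)\le(1-\gamma)B. \tag{4}
$$

*Proof.* Let $u=\|K-K^\circ\|_F$. The lower bound in (3) is (2) expanded at $K^\circ$, where optimality makes the linear term nonnegative. Expanding at $K$ instead, applying (1) and maximizing over $u$ gives

$$
J(K)-J(K^\circ)\le L\|V\|_F\,u-\tfrac\lambda2u^2\le\frac{L^2\|V\|_F^2}{2\lambda}=\gamma B.
$$

Next let $S=\sum_{t=1}^T(w_tw_t^\top-V)$, so that $\sum_t l_t=TJ+f_S$. By (1), $f_S$ is $L\|S\|_F$-Lipschitz on the convex set $\mathcal B$. Hence, for every realization and every $K\in\mathcal B$, including $K^\star$,

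$$
\sum_{t=1}^T\big(l_t(K^\circ)-l_t(K)\big)\le L\|S\|_F\,u-\tfrac{\lambda T}2u^2\le\frac{L^2\|S\|_F^2}{2\lambda T}.
$$

The terms of $S$ are independent and centered, so $\mathbb E\|S\|_F^2=T(\mathbb E\|w_1\|_2^4-\|V\|_F^2)\le T(1-\gamma)\kappa$. ∎

## V. Regret of Learning Team Decisions

We start the telescoping sum of [6] after round $k$, and pay for the earlier rounds with (3).

**Lemma V.1.** *Suppose that $\mathbb E_t[G_t]=\nabla J(K_t)$ in Algorithm 1. Then for every integer $0\le k\le T$,*

$$
\mathbb E[R(T)]\le\big(1+(2k-1)\gamma\big)B+\sum_{t=k+1}^T\frac{\mathbb E\|G_t\|_F^2}{2\lambda t}+M_1\sum_{t=1}^T\epsilon_t^2. \tag{5}
$$

*Proof.* Let $e_t=\mathbb E[J(K_t)]-J(K^\circ)$ and $r_t=\frac\lambda2\mathbb E\|K_t-K^\circ\|_F^2$. Both lie in $[0,\gamma B]$ by (3). Since $U_t$ has mean zero, (2) gives $\mathbb E_t[l_t(\tilde K_t)]\le J(K_t)+M_1\epsilon_t^2$. Together with (4), this yields

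$$
\mathbb E[R(T)]\le(1-\gamma)B+\sum_{t=1}^Te_t+M_1\sum_{t=1}^T\epsilon_t^2. \tag{6}
$$

Also by (2), $e_t+r_t\le\mathbb E\langle G_t,K_t-K^\circ\rangle$. Projection does not increase the distance to $K^\circ$, so expanding $\frac{\lambda t}2\|K_t-K^\circ-G_t/(\lambda t)\|_F^2$ gives

$$
e_t\le(t-1)r_t-t\,r_{t+1}+\frac{\mathbb E\|G_t\|_F^2}{2\lambda t}. \tag{7}
$$

Sum (7) over $k<t\le T$, insert the result in (6), and use $e_1+\dots+e_k+kr_{k+1}\le2k\gamma B$. ∎

### A. Learning with Partial Gradient Information

Here $U_t=0$, $\epsilon_t=0$ and $G_t=\nabla l_t(K_t)$. The $i$th block of $G_t$ is the partial derivative that agent $i$ observes.

**Theorem V.2 (Gradient feedback; [4, Theorem V.2]).** *Under Assumptions III.1–III.3, for every $T\ge1$,*

$$
\mathbb E[R(T)]\le\frac{b_G^2}{2\lambda}(1+\log T).
$$

*Proof.* Linearity of $f_W$ in $W$ gives $\mathbb E_t[G_t]=\nabla J(K_t)$. By (1), $\mathbb E\|G_t\|_F^2\le L^2\,\mathbb E\|w_t\|_2^4\le b_G^2$. Use either (6) with $e_t\le\gamma B$, or (5) with $k=1$. Since $\gamma\le\frac13$,

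$$
\frac{\mathbb E[R(T)]}{B}\le1+\min\Big\{\frac{T-1}3,\ \frac13+\sum_{t=2}^T\frac1t\Big\}.
$$

At $T=6$ the two entries are $5/3$ and $107/60$, both below $\log6$. The first is therefore at most $\log T$ for $1\le T\le6$, by concavity of the logarithm. The second is at most $\log T$ for $T\ge6$, because $1/t\le\log t-\log(t-1)$. ∎

### B. Learning with Bandit Feedback

Now each agent observes only the loss. Agent $i$ draws an $m_i\times p_i$ matrix $R_i^t$ of independent uniform signs, and the team uses

$$
U_t=\operatorname{Diag}_i\Big(\frac{\epsilon_tR_i^t}{\sqrt{m_ip_i}}\Big),\qquad Z_t=\operatorname{Diag}_i\Big(\frac{\sqrt{m_ip_i}\,R_i^t}{\epsilon_t}\Big),\qquad G_t=l_t(\tilde K_t)Z_t.
$$

Since $\|R_i^t\|_F^2=m_ip_i$, we have $\|U_t\|_2\le\epsilon_t$ and $\|Z_t\|_F=d/\epsilon_t$.

**Theorem V.3 (Bandit feedback).** *Under Assumptions III.1–III.3, let $\epsilon_t^2=s/\sqrt t$ with $0<s\le d$. Then for every $T\ge1$,*

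$$
\mathbb E[R(T)]\le\Big(2sM_1+\frac{d^2M_2}{s\lambda}\Big)\sqrt T.
$$

*In particular, the choice $s=d$, that is $\epsilon_t=t^{-1/4}\big(\sum_im_i^2p_i^2\big)^{1/4}$, gives*

$$
\mathbb E[R(T)]\le\Big(2M_1+\frac{M_2}\lambda\Big)d\sqrt T.
$$

The last bound implies the bound $2(M_1+M_2/\lambda)d\sqrt T$ of [4, Theorem V.4]. The exploration parameter printed there has exponent $-1/4$ on the sum, which is the case $s=1/d$. For that choice our bound is of order $d^3\sqrt T$, and Example VI.2 shows that this order is attained.

*Proof.* Averaging over $w_t$ gives $\mathbb E_t[G_t]=\mathbb E_t[J(K_t+U_t)Z_t]$. Expand $J$ by (2). Reversing all the signs negates $(J(K_t)+Q(U_t))Z_t$, so this part has mean zero. Within the diagonal blocks, an entry of $U_t$ times an entry of $Z_t$ equals $1$ if their positions agree and has mean zero otherwise. The linear term therefore gives $\mathbb E_t[G_t]=\nabla J(K_t)$.

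Apply (5) with the integer $k=\min\{T,d^2\}$, and put $c=d^2M_2/(s\lambda)$. We bound the three terms in turn.

1. Since $L\le(a+\beta)^2$, we have $b_G^2\le M_2$. As $\sqrt k\le d\le d^2/s$, the first term is at most $2kB\le kM_2/\lambda\le c\sqrt k$.
2. For $k<t\le T$ we have $\epsilon_t\le1$, so $l_t(\tilde K_t)\le(a+\beta)^2\|w_t\|_2^2$ and $\mathbb E\|G_t\|_F^2\le M_2d^2/\epsilon_t^2=\lambda c\sqrt t$. The second term is thus at most $c(\sqrt T-\sqrt k)$.
3. The third term is at most $2sM_1\sqrt T$.

Their sum is $(2sM_1+c)\sqrt T$. ∎

*Remark.* Gaussianity was used only for $\gamma\le\frac13$. For other zero-mean distributions satisfying Assumption III.1 we still have $\gamma\le1$. Theorem V.3 is then unchanged, and Theorem V.2 holds with $2+\log T$ in place of $1+\log T$. Against a fixed policy, which is the case the argument in [4] treats, the factor $1+\log T$ holds for all these distributions. It follows by summing (7) from $t=1$, without Proposition IV.2.

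## VI. Examples

The first two examples explain the corrections to the algorithms. Both have one agent, scalar $x_t,v_t\sim\mathcal N(0,1)$, $\kappa_x=\kappa_v=3$, $C=0$, $\lambda=2$ and $K_1=0$. In both, $J(K)=1+\|K\|_F^2$, so comparison with the zero policy gives

$$
\mathbb E[R(T)]\ge\sum_{t=1}^T\mathbb E\|K_t\|_F^2. \tag{8}
$$

**Example VI.1 (Rescaling).** Let $H=D=1$, with gradient feedback. The rule printed in [4] sets $K_2=-x_1v_1/b_K$ whenever $|x_1v_1|>b_K$. As $b_K\to0$, (8) shows that $\mathbb E[R(2)]\to\infty$, while $b_G$ stays bounded.

**Example VI.2 (Exploration).** Let $D=[I_m\;\;0]^\top$, let $H$ be the last coordinate vector of $\mathbb R^{m+1}$, and let $b_K=1$. Then $d=m$, $M_1=1$ and $M_2=648$, so the bandit bound of [4] is $650\,m\sqrt T$. The Appendix shows that with $s=1/d$, even with the correct projection,

$$
\liminf_{T\to\infty}\frac{\mathbb E[R(T)]}{\sqrt T}\ge\frac25m^3. \tag{9}
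$$

This exceeds $650\,m$ for $m\ge41$.

The last example explains why we prove (4) rather than rely on the general result [4, Theorem V.1].

**Example VI.3 (Hindsight).** On $[-1,1]$, let $l_1(K)=K^2/2+2\xi K$, where $\xi$ is a uniform sign. The expected loss is $1$-strongly convex, and its exact derivative is an unbiased oracle bounded by $1$. For $T=1$ that theorem would bound the expected regret by $1/2$. Starting from $K_1=0$, the regret against the minimizer of $l_1$ is $3/2$.

## VII. Conclusions and Future Research

Both regret bounds follow from one quadratic expansion and one telescoping sum. Inequality (1) does most of the work. Applied to a single sample, to the covariance and to the sampling error, it bounds the observed gradient, the cost of the early rounds and the value of hindsight, respectively. We have not determined whether the exact factor $1+\log T$ holds against the best policy in hindsight outside the Gaussian model of [4].

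## VIII. Appendix

*Proof of (9).* In Example VI.2, $l_t(K)=x_t^2+\|K\|_2^2v_t^2$ and $\mathcal B$ is the unit ball of $\mathbb R^m$. Put

$$
u_t=\|K_t\|_2^2,\qquad X_t=\|K_t-G_t/(2t)\|_2^2,\qquad\delta_t=\|G_t\|_2/(2t),
$$

so that $u_{t+1}=\min\{1,X_t\}$. With $s=1/m$ we have $\delta_t^2=\frac14m^3t^{-3/2}l_t(\tilde K_t)^2$ and $x_t^2\le l_t(\tilde K_t)\le x_t^2+4v_t^2$. Hence

$$
\tfrac34m^3t^{-3/2}\le\mathbb E_t[\delta_t^2]=O(t^{-3/2}),\qquad\mathbb E_t[\delta_t^4]=O(t^{-3}),
$$

with implied constants that depend only on $m$. Since $\mathbb E_t[G_t]=2K_t$ and $|X_t-u_t|\le2\sqrt{u_t}\,\delta_t+\delta_t^2$,

$$
\mathbb E_t[X_t-u_t]=-\frac{2u_t}t+\mathbb E_t[\delta_t^2],\qquad\tfrac12(X_t-u_t)^2\le4u_t\delta_t^2+\delta_t^4.
$$

The function $\phi(u)=u-u^2/2$ is largest at $u=1$, so $\phi(u_{t+1})\ge\phi(X_t)$. Expanding $\phi(X_t)$ at $u_t$ gives

$$
\mathbb E_t[\phi(u_{t+1})]\ge\phi(u_t)-\frac{2u_t(1-u_t)}t+(1-5u_t)\,\mathbb E_t[\delta_t^2]-\mathbb E_t[\delta_t^4].
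$$

On $[0,1]$ we have $u(1-u)\le\phi(u)\le u\le2\phi(u)$. Thus $\phi_t=\mathbb E[\phi(u_t)]$ satisfies, for all large $t$,

$$
\phi_{t+1}\ge\Big(1-\frac3t\Big)\phi_t+\tfrac12m^3t^{-3/2}.
$$

Multiplying by $t(t-1)(t-2)$ and telescoping gives $\mathbb E[u_t]\ge\phi_t\ge(\frac15-o(1))m^3t^{-1/2}$. Summing over $t$ and applying (8) proves (9). ∎
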